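\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\cost{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Order-optimal biasing of overdamped Langevin dynamics\\
along many metastable coordinates with bounded coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of computing canonical averages by biasing and reweighting grows with the number $m$ of metastable reaction coordinates. The cost is the largest asymptotic variance of a reweighted time average of an observable bounded by one, along overdamped Langevin dynamics on a torus. We assume that each coordinate has barriers of probability at most $1/m$ and a bounded total coupling to the others, that the ideal Gibbs sampler on these coordinates has a uniform spectral gap, and that the remaining variables relax uniformly, with bounded coupling. The flat-histogram biases targeted by the adaptive biasing force method, and by its generalization due to Chipot and Leli\`evre, then have a cost at least exponential in $m$. The best sum of one-dimensional biases has a cost of order $m/\ln m$. The best of all biasing potentials has a cost of order $\sqrt m$, however high the barriers, and this order is attained by an explicit function of the $m$ one-dimensional free energies.
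\end{abstract}

\section{Introduction}

Molecular simulation is slowed down by energy barriers, and a large molecule has many of them: each dihedral angle may be trapped in one of its rotamers. Adaptive methods such as the adaptive biasing force (ABF) method~\cite{DP,HC} remove the barriers along a few chosen reaction coordinates, after which canonical averages are recovered by reweighting. This work is concerned with what such a strategy can achieve when the number of coordinates is large.

Let us fix the setting. Energies are measured in units of the temperature, and $\T=\R/\mathbb{Z}$. The target measure is
$$d\mu=Z^{-1}e^{-V(x)}\,dx,\qquad x=(z,y)\in\T^m\times\T^{n-m},\qquad 2\le m\le n,$$
where $V$ is smooth and $z_1,\dots,z_m$ are the reaction coordinates. We denote by $\nu=e^{-A(z)}dz$ the law of $z$, and by $e^{-A^\alpha}$ the density of $z_\alpha$. Thus $A$ is the free energy and the $A^\alpha$ are the one-dimensional free energies. A \emph{bias} is a smooth function $B:\T^n\to\R$. The dynamics
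\begin{equation}\label{eq:dyn}
dX_t=-\nabla(V-B)(X_t)\,dt+\sqrt2\,dW_t
\end{equation}
samples $\pi_B\propto e^B\mu$, and the average $\mu(\varphi)$ of an observable is estimated by
\begin{equation}\label{eq:est}
\widehat\varphi_T=\frac{\int_0^T\varphi(X_t)\,e^{-B(X_t)}\,dt}{\int_0^Te^{-B(X_t)}\,dt}.
\end{equation}
The error $\sqrt T(\widehat\varphi_T-\mu(\varphi))$ is asymptotically Gaussian, with a variance $\sigma_B^2(\varphi)$. We call
$$\cost(B)=\sup_{|\varphi|\le1}\sigma^2_B(\varphi)$$
the \emph{cost} of $B$. It is the simulated time that is worth one independent sample of $\mu$.

The ABF method targets $B=A$, which cannot be tabulated for large $m$. Chipot and Leli\`evre~\cite{CL} proposed to use instead an \emph{additive} bias, that is, a sum of functions of one reaction coordinate each. Their generalized ABF dynamics is
\begin{equation}\label{eq:gabf}
\left\{\begin{aligned}
&dX_t=-\nabla\Big(V-\sum_{\alpha=1}^mA_t^\alpha(z_\alpha)\Big)(X_t)\,dt+\sqrt2\,dW_t,\\
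&(A_t^\alpha)'(u)=\E\big(\partial_\alpha V(X_t)\mid X^\alpha_t=u\big).
\end{aligned}\right.
\end{equation}
Its stationary bias $\sum_\alpha A^\alpha_\infty(z_\alpha)$ is \emph{flat}: every $z_\alpha$ is uniformly distributed under the biased measure (see~\cite{CaLa} for the existence of such a bias for any $m$). They obtained exponential convergence for two weakly coupled coordinates, and proposed to recover canonical averages by reweighting. Their motivation was a complexity growing linearly, rather than exponentially, with $m$.

Later analyses have mostly addressed the convergence of the adaptive dynamics. Conforti, Lacker and Pal~\cite{CLP} studied a dynamics of the form~\eqref{eq:gabf} as a gradient flow for entropic optimal transport; see also~\cite{FSZ}. Tensor approximations of the bias are analyzed in~\cite{ELM}, and partial biases in~\cite{BCCHL}. Chak, Leli\`evre, Stoltz and Vaes~\cite{CLSV} posed the problem of minimizing $\sigma_B^2$, solved it explicitly in dimension one for a given observable, and treated higher dimensions numerically. Practitioners have devised other ways of combining one-dimensional biases, notably bias exchange~\cite{PL}, parallel biases~\cite{PB} and ladders of additive biases~\cite{GB}. It is well understood that importance weights degenerate in high dimension~\cite{CD}, and that simulated tempering on a product of $m$ factors needs of order $m$ steps to cross its temperature ladder~\cite{RR}. To our knowledge, however, the smallest cost achievable with $m$ metastable coordinates has not been identified, even when they are independent.

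We identify it here, up to constants. The assumptions, stated as (H1)--(H4) below, are that the variables $y$ are fast, that each $z_\alpha$ has a bounded total coupling to the other coordinates, that the ideal Gibbs sampler for $\nu$ has a spectral gap, and that each $z_\alpha$ has two wells separated by barriers of probability at most $1/m$. The coupling need not be small, and the barriers may be arbitrarily high. We prove:
\begin{center}
\begin{tabular}{ll}
\hline
Bias & Cost\\
\hline
stationary bias of ABF or of generalized ABF & at least $c\,e^{cm}$\\
best additive bias & of order $m/\ln m$\\
best of all biases $B:\T^n\to\R$ & of order $\sqrt m$\\
\hline
\end{tabular}
\end{center}
Moreover, the order $\sqrt m$ is attained by
\begin{equation}\label{eq:intro}
B_*(z)=\ln\bigg(1+\frac1L\sum_{j=1}^Le^{-m\lambda_j}\prod_{\alpha=1}^m\Big(1+\lambda_j\,e^{A^\alpha(z_\alpha)}\Big)\bigg),\qquad
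\lambda_j=\frac{c_0}{\sqrt m}\,\frac{j^2}{L^2},
\end{equation}
where $L=\lceil m^{1/4}\rceil$ and $c_0$ is an explicit constant. For this class of systems, the premise of~\cite{CL} is therefore correct in a strong sense: $m$ one-dimensional functions suffice, and complete knowledge of $V$ could lower the cost only by a constant factor. These functions should not, however, be added together.

Section~\ref{sec:main} contains the lower and upper bounds. Section~\ref{sec:disc} discusses the assumptions, nonlinear reaction coordinates and exchange methods. In Section~\ref{sec:appl}, we give an error bound in finite time for a procedure that starts from the uniform law and uses only rough one-dimensional profiles, such as those produced by~\eqref{eq:gabf}.

\section{A complexity result}\label{sec:main}

We first recall two standard facts on reversible processes (see~\cite{KV} and~\cite[Lemma~11]{CLSV}). For a bounded $g$ with $\pi_B(g)=0$, let $\|g\|_{-1}^2=\sup_f\pi_B(gf)^2/\pi_B(|\nabla f|^2)$, where $f$ ranges over non-constant smooth, or equivalently Lipschitz, functions. If $X_0$ has law $\pi_B$, then
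\begin{equation}\label{eq:KV}
\E\Big(\frac1T\int_0^Tg(X_t)\,dt\Big)^2\le\frac{2}{T}\|g\|_{-1}^2 .
\end{equation}
The central limit theorem holds with variance $2\|g\|_{-1}^2$. For $g=(\varphi-\mu(\varphi))\,d\mu/d\pi_B$, this gives
\begin{equation}\label{eq:var}
\sigma_B^2(\varphi)=2\sup_f\frac{\Cov_\mu(\varphi,f)^2}{\pi_B(|\nabla f|^2)}.
\end{equation}

Let $\nu_\alpha(u|z)$ be the conditional density of $z_\alpha$ under $\nu$, evaluated at $u$, given the other coordinates $z_{-\alpha}$. For $\alpha\ne\gamma$, define the coupling constant
$$J_{\alpha\gamma}=\sup\,|A(z)-A(z')-A(z'')+A(z''')|,$$
where $z'$ is obtained from $z$ by changing coordinate $\alpha$, $z''$ by changing coordinate $\gamma$, and $z'''$ by making both changes. Set $J_{\alpha\alpha}=0$. These constants are unaffected by one-body terms in $A$. Our assumptions are the following.

\begin{itemize}
\item[(H1)] \emph{Fast orthogonal variables.} For all $z$ and smooth $f$, $\Var_\mu(f|z)\le\rho^{-1}\mu(|\nabla_yf|^2|z)$. The operator norm of $\nabla_y\nabla_zV$ is at most $\kappa$. (This is void if $n=m$.)
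\item[(H2)] \emph{Bounded coupling.} For all $\alpha$, $\sum_\gamma J_{\alpha\gamma}\le J$.
\item[(H3)] \emph{No collective metastability.} For some $\tau\ge1$ and all bounded $F$ on $\T^m$,
$$\Var_\nu F\le\tau\sum_\alpha\nu\big(\Var_\nu(F|z_{-\alpha})\big).$$
\item[(H4)] \emph{Metastability of each coordinate.} For each $\alpha$, there are two disjoint closed arcs of length $3\ell$ (the barriers) whose union contains $z_\alpha$ with $\nu$-probability at most $\varepsilon\le1$. Each of the two complementary arcs (the wells) contains $z_\alpha$ with probability at least $p$.
\end{itemize}

Assumption (H1) is the Poincar\'e version of the usual hypothesis in the analysis of ABF~\cite{LRS}. Assumption (H3) concerns a sampler that redraws one coordinate at a time, jumping over its barriers. It follows from (H2) when $J<4$, whatever the one-body terms (see Section~\ref{sec:assum}). The upper bounds do not use (H4), and the lower bounds use neither (H1) nor (H3).

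Throughout, $c$ and $C$ are positive constants that depend only on $\rho,\kappa,J,\tau,p,\ell$ and on the constant $\Lambda$ of Definition~\ref{def:adm}. They do not depend on $m$, $n$, $\varepsilon$ or the heights of the barriers.

The logarithm of the ratio of two continuous positive probability densities on a torus vanishes somewhere, so it is bounded by its oscillation. Hence
\begin{equation}\label{eq:one}
\Big|\ln\frac{\nu_\alpha(u|z)}{\nu_\alpha(u|z')}\Big|\le
\begin{cases}
J_{\alpha\gamma}&\text{if $z$ and $z'$ differ only in coordinate $\gamma$,}\\
J&\text{for all $z,z'$, under (H2).}
\end{cases}
\end{equation}

\subsection{Lower bounds}

\begin{proposition}\label{prop:low}
Assume (H4).
\begin{itemize}
\item[(i)] Every bias satisfies $\cost(B)\ge c\min(\sqrt m,1/\varepsilon)$.
\item[(ii)] Under (H2), every additive bias satisfies $\cost(B)\ge c\min(m/\ln m,1/\varepsilon)$.
\item[(iii)] Under (H2), if $B$ is additive and flat, or if $B=A$, then $\cost(B)\ge c\exp\big((\ell e^{-J}-16\varepsilon/p)\,m\big)$.
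\end{itemize}
\end{proposition}

The observables used in the proof are essentially the populations of the wells.

\begin{proof}
Let $M_\alpha\subset\T$ be the union of the middle thirds of the two barriers of $z_\alpha$, and let $N(z)=\#\{\alpha:z_\alpha\in M_\alpha\}$. We define two continuous, piecewise affine functions of $z_\alpha$. The function $\varphi_\alpha$ equals $+1$ and $-1$ on the two components of $\T\setminus M_\alpha$, and has slope $\pm2/\ell$ on $M_\alpha$. The function $h_\alpha$ equals $1$ on $M_\alpha$ and $0$ in the wells, and has slope $\pm1/\ell$ elsewhere. Note that $\Var_\mu\varphi_\alpha\ge2p$. Taking $\varphi=f=\varphi_\alpha$ in~\eqref{eq:var}, we obtain
\begin{equation}\label{eq:L1}
\frac m{\cost(B)}\le\sum_\alpha\frac1{\sigma_B^2(\varphi_\alpha)}\le\frac{\pi_B(N)}{2p^2\ell^2}.
\end{equation}

To obtain a bound that is useful when $N$ is large, we cut off the test functions. The function $R=(\sum_\alpha h_\alpha^2)^{1/2}$ is $\ell^{-1}$-Lipschitz, and satisfies $N\le R^2$ and $\mu(R^2)\le m\varepsilon$. For $K\ge4m\varepsilon/p$, set
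$$\chi=\min\big(1,(2-R/\sqrt K)_+\big),\qquad f_\alpha=\chi\,\big(\varphi_\alpha-\mu(\varphi_\alpha)\big).$$
By Markov's inequality, $\Cov_\mu(\varphi_\alpha,f_\alpha)\ge2p-4\mu(R^2>K)\ge p$. Since $\chi$ vanishes where $R^2\ge4K$, we have almost everywhere
$$\sum_\alpha|\nabla f_\alpha|^2\le\frac{8}{\ell^2}\chi^2N+8m|\nabla\chi|^2\le\frac8{\ell^2}\Big(4K+\frac mK\Big)1_{N\le4K}.$$
Therefore, by~\eqref{eq:var},
\begin{equation}\label{eq:L2}
\frac m{\cost(B)}\le\sum_\alpha\frac1{\sigma_B^2(\varphi_\alpha)}\le\frac4{p^2\ell^2}\Big(4K+\frac mK\Big)\,\pi_B(N\le4K).
\end{equation}
The choice $K=\sqrt m+4m\varepsilon/p$ proves (i).

Suppose now that $B$ is additive or that $B=A$. The free energy $A-B$ of $\pi_B$ again satisfies (H2). By~\eqref{eq:one}, the $\pi_B$-probability that $z_\alpha\in M_\alpha$, given the other reaction coordinates, is at least $e^{-J}\pi_B(z_\alpha\in M_\alpha)$. Conditioning successively gives $\pi_B(e^{-N})\le\exp(-\frac12e^{-J}\pi_B(N))$. With $K=1+4m\varepsilon/p$, inequality~\eqref{eq:L2} thus yields
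\begin{equation}\label{eq:L3}
\cost(B)\ge c\exp\Big(\tfrac12e^{-J}\pi_B(N)-4K\Big).
\end{equation}
In case (iii), $\pi_B(N)=2\ell m$, and the claim follows. In case (ii), either the exponent in~\eqref{eq:L3} exceeds $\ln m$, so that $\cost(B)\ge cm$, or $\pi_B(N)\le C(\ln m+m\varepsilon)$, and we conclude by~\eqref{eq:L1}.
\end{proof}

For the unbiased dynamics, \eqref{eq:L1} gives $\cost(0)\ge c/\varepsilon$, which is the Arrhenius slowdown.

\subsection{One-dimensional profiles}

The upper bounds require the shape of the landscape along each coordinate, but only up to a bounded error in energy.

\begin{definition}\label{def:adm}
Smooth positive probability densities $q_1,\dots,q_m$ on $\T$ are \emph{admissible with constant $\Lambda$} if, for all $\alpha$, $u$ and $z$,
$$\Lambda^{-1}\le r_\alpha(u|z):=\frac{\nu_\alpha(u|z)}{q_\alpha(u)}\le\Lambda .$$
We then set $G_\alpha(z)=\int_\T r_\alpha(u|z)\,du$, $\;G=\sum_\alpha G_\alpha$, and $\theta_*=\nu(G)=\sum_\alpha\nu(1/q_\alpha(z_\alpha))\le\Lambda m$.
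\end{definition}

\begin{proposition}\label{prop:prof}
Assume (H2).
\begin{itemize}
\item[(i)] The densities $q_\alpha=e^{-A^\alpha}$ are admissible with $\Lambda=e^J$, and $\theta_*=m$.
\item[(ii)] If $\sum_\alpha A^\alpha_\infty(z_\alpha)$ is a flat bias, then $q_\alpha\propto e^{-A^\alpha_\infty}$ are admissible with $\Lambda=e^J$.
\item[(iii)] Suppose that, for all $\alpha$ and $u$, $\partial_\alpha V$ oscillates by at most $\kappa_0$ on $\{z_\alpha=u\}$. Let $(A^\alpha_t)'$ be given by~\eqref{eq:gabf} at any time at which $X_t$ has a smooth positive density. Then the densities defined by $-(\ln q_\alpha)'=(A^\alpha_t)'-\int_\T(A^\alpha_t)'$ are admissible with $\Lambda=e^{\kappa_0}$.
\end{itemize}
\end{proposition}

\begin{proof}
By~\eqref{eq:one}, any mixture over $z$ of the densities $\nu_\alpha(\cdot|z)$ satisfies the required bounds with $\Lambda=e^J$. The marginal $e^{-A^\alpha}$ is such a mixture, and $\nu(e^{A^\alpha})=1$. This proves (i). In case (ii), the constant density $1$ is a mixture of the conditional densities of the biased measure, which are proportional to $\nu_\alpha(\cdot|z)e^{A^\alpha_\infty}$. Dividing by $e^{A^\alpha_\infty}$ shows that $q_\alpha$ is again a mixture of the $\nu_\alpha(\cdot|z)$.

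In case (iii), fix $z_{-\alpha}$. Both $(A^\alpha_t)'(u)$ and $\partial_\alpha A(u,z_{-\alpha})$ are averages of $\partial_\alpha V$ over $\{z_\alpha=u\}$, so their difference $d(u)$ is at most $\kappa_0$ in absolute value. The derivative of $\ln r_\alpha(\cdot|z)$ is $d-\int_\T d$. Since $\T$ has diameter $1/2$, the oscillation of $\ln r_\alpha(\cdot|z)$ is at most $\kappa_0$.
\end{proof}

\subsection{The optimal bias}

Fix admissible profiles and a number $\theta\ge0$ such that
\begin{equation}\label{eq:theta}
|\theta-\theta_*|\le\sqrt m .
\end{equation}
Set
$$E_\lambda(z)=e^{-\theta\lambda}\prod_{\alpha=1}^m\Big(1+\frac{\lambda}{q_\alpha(z_\alpha)}\Big),\qquad
\lambda_*=\frac1{8\Lambda(1+J)\sqrt{\tau m}},\qquad \lambda_+=\min\Big(\lambda_*,\frac{\ln m}{2\Lambda m}\Big).$$
With $L=\lceil m^{1/4}\rceil$ and $\lambda_j=\lambda_*j^2/L^2$, we define the two biases
\begin{equation}\label{eq:B}
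B_*=\ln\Big(1+\frac1L\sum_{j=1}^LE_{\lambda_j}\Big),\qquad
B_+=\sum_{\alpha=1}^m\ln\Big(1+\frac{\lambda_+}{q_\alpha(z_\alpha)}\Big).
\end{equation}
By Proposition~\ref{prop:prof}(i), formula~\eqref{eq:intro} is a special case. Each factor of $E_\lambda$ is a defensive mixture in the sense of~\cite{Hes}. Summing a ladder of ensembles into a single potential is the device of infinite-switch tempering~\cite{MLLV}.

\begin{theorem}\label{th:main}
Assume (H1)--(H3). For admissible profiles and $\theta\ge 0$ satisfying~\eqref{eq:theta}, the weights $d\mu/d\pi_{B_*}$ are bounded by $C$, and every bounded observable $\varphi$ satisfies
\begin{equation}\label{eq:upper}
\sigma^2_{B_*}(\varphi)\le C\sqrt m\,\|\varphi-\mu(\varphi)\|^2_{L^4(\mu)},\qquad
\sigma^2_{B_+}(\varphi)\le C\frac m{\ln m}\,\|\varphi-\mu(\varphi)\|^2_{L^4(\mu)}.
\end{equation}
If (H4) also holds with $\varepsilon\le1/m$, then
$$c\sqrt m\le\inf_B\cost(B)\le\cost(B_*)\le C\sqrt m,\qquad
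\frac{c\,m}{\ln m}\le\inf_{B\text{ additive}}\cost(B)\le\cost(B_+)\le\frac{C\,m}{\ln m},$$
whereas $\cost(B)\ge c\,e^{cm}$ for $B=A$ and for every flat additive bias.
\end{theorem}

The exponent $1/2$ can be understood as follows. Expanding the product shows that $E_\lambda\nu$ is a mixture of measures in which a random set of about $K=m\lambda$ coordinates is \emph{released}, meaning that their barriers are removed. A given coordinate is released once in a time $m/K$. On the other hand, the weight $e^{-B_*}$ is significant only when no coordinate is on a barrier. The spacing of the $\lambda_j$ makes the square root of the number of released coordinates diffuse freely, so that this number returns to zero in a time $K$. The sum $K+m/K$ is smallest for $K=\sqrt m$. This is also the threshold of the birthday problem: among $\sqrt m$ random coordinates, the total coupling is of order one. That is why one-dimensional information is enough.

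\begin{proof}
In view of Proposition~\ref{prop:low}, only the bound on the weights and~\eqref{eq:upper} remain to be proved. In Steps 1 to 5, $f$ is a smooth function on $\T^m$, and $\|\cdot\|_k$ is the norm of $L^k(\nu)$. We write $\osc_\alpha f(z)$ for the oscillation of $f$ when only $z_\alpha$ varies. It does not depend on $z_\alpha$, and
\begin{equation}\label{eq:osc}
\osc_\alpha f(z)\le\int_\T|\partial_\alpha f(u,z_{-\alpha})|\,du .
\end{equation}

\emph{Step 1. Releasing coordinates independently.}
Fix $z$. For each $\alpha$, draw $U_\alpha$ uniformly in $[0,1]$, and $u_\alpha$ with the density $r_\alpha(\cdot|z)/G_\alpha(z)\ge\Lambda^{-2}$. All these variables are independent, and $\E^z$ denotes their expectation. For $0\le\lambda\le\lambda_*$, set
$$b_\alpha(\lambda)=\frac{\lambda G_\alpha(z)}{1+\lambda G_\alpha(z)}\le\Lambda\lambda\le m^{-1/2},\qquad
S_\lambda=\{\alpha:U_\alpha\le b_\alpha(\lambda)\}.$$
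Let $\zeta_\lambda$ be obtained from $z$ by replacing $z_\alpha$ with $u_\alpha$ for $\alpha\in S_\lambda$. The law of $(S_\lambda,(u_\alpha)_{\alpha\in S_\lambda})$ is
$$P^z_\lambda(S,du)=\lambda^{|S|}\prod_{\alpha=1}^m(1+\lambda G_\alpha(z))^{-1}\prod_{\alpha\in S}\frac{\nu_\alpha(u_\alpha|z)}{q_\alpha(u_\alpha)}\,du,\qquad u\in\T^S.$$
Let $\nu_S(u|z)$ be the conditional density of $z_S$ given $z_{S^c}$. We compare $P^z_\lambda$ with the measure
$$Q^z_\lambda(S,du)=\lambda^{|S|}e^{-\theta\lambda}\,\nu_S(u|z)\prod_{\alpha\in S}\frac1{q_\alpha(u_\alpha)}\,du .$$
For a function $g$ on $\T^m$, write $Q^z_\lambda(g)$ for the integral of $g(u,z_{S^c})$. Expanding the product in $E_\lambda$ gives
\begin{equation}\label{eq:Q}
\int Q^z_\lambda(g)\,\nu(dz)=\nu(E_\lambda\,g).
\end{equation}

Let $J_S$ be the sum of $J_{\alpha\gamma}$ over the unordered pairs in $S$. Changing the coordinates of $S$ one at a time, we find
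$$\Big|A(u,z_{S^c})-A(z)-\sum_{\alpha\in S}\big(A(u_\alpha,z_{-\alpha})-A(z)\big)\Big|\le J_S .$$
The logarithm of $\nu_S(u|z)/\prod_{\alpha\in S}\nu_\alpha(u_\alpha|z)$ therefore has oscillation, and hence absolute value, at most $2J_S$. Set
$$Y_\lambda(z)=\lambda\big(\theta_*-G(z)\big).$$
Since $\lambda|\theta-\theta_*|+m\Lambda^2\lambda^2/2\le1$, we get $|\ln(dP^z_\lambda/dQ^z_\lambda)-Y_\lambda(z)|\le1+2J_S$. Thus, for $g\ge0$,
\begin{equation}\label{eq:PQ}
\E^z\big[e^{-2J_{S_\lambda}}g(\zeta_\lambda)\big]\le e^{1+Y_\lambda(z)}Q^z_\lambda(g),\qquad
Q^z_\lambda(g)\le e^{1-Y_\lambda(z)}\,\E^z\big[e^{2J_{S_\lambda}}g(\zeta_\lambda)\big].
\end{equation}

\emph{Step 2. The corrections $J_S$ and $Y_\lambda$ are of order one.}
We claim that, for $s\le\lambda\le\lambda_*$,
\begin{equation}\label{eq:birthday}
\E^z\big[e^{6J_{S_\lambda}}\big]\le C,\qquad\E^z\big[|S_s|\,e^{6J_{S_\lambda}}\big]\le Cms .
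\end{equation}
We use the classical decoupling argument for quadratic forms. Write $S=S_\lambda$ and $b=m^{-1/2}$. A uniformly random subset $I$ of $\{1,\dots,m\}$ separates a given pair with probability $1/2$. So $J_S$ is the average over $I$ of $2\sum_{\alpha\in S\cap I}j_\alpha$, where $j_\alpha=\sum_{\gamma\in S\setminus I}J_{\alpha\gamma}\le J$. For fixed $I$, conditionally on $S\setminus I$, the expectation of $\exp(12\sum_{\alpha\in S\cap I}j_\alpha)$ is at most
$$\prod_\alpha\big(1+b(e^{12j_\alpha}-1)\big)\le\exp\Big(Cb\sum_\alpha j_\alpha\Big)\le\exp\big(CJb\,|S\setminus I|\big).$$
The expectation of the last expression is at most $(1+b(e^{CJb}-1))^m$, which is bounded because $mb^2=1$. Jensen's inequality in $I$ gives the first bound in~\eqref{eq:birthday}. The second follows by summing over $\alpha$, since $J_S\le J+J_{S\setminus\{\alpha\}}$ and the event $\{\alpha\in S_s\}$, of probability at most $\Lambda s$, is independent of $S\setminus\{\alpha\}$.

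We next treat $Y=Y_\lambda$, by arguments familiar from~\cite{ASt,ASh}. Let $z$ have law $\nu$, and let $z^\gamma$ be obtained by redrawing $z_\gamma$ from its conditional law. The pair $(z,z^\gamma)$ is exchangeable, and (H3) reads
\begin{equation}\label{eq:H3}
\Var_\nu F\le\frac\tau2\sum_\gamma\E\big(F(z)-F(z^\gamma)\big)^2 .
\end{equation}
By~\eqref{eq:one}, changing coordinate $\gamma$ changes $G_\alpha$ by at most $\Lambda J_{\alpha\gamma}$, and $G$ by at most $\Lambda J$. It thus changes $Y$ by at most $\Delta=\lambda_*\Lambda J$, where $\tau m\Delta^2\le1/64$.

Let $\Phi=e^{\pm2Y}$. The inequality $(s-t)^2\le(s^2+t^2)\ln^2(s/t)$ and~\eqref{eq:H3} give $\Var_\nu\Phi\le\|\Phi\|_2^2/16$. Also $\nu(Y)=0$ and $\Var_\nu Y\le1/128$, so that $\nu(\Phi\le e)\ge1/2$. It follows that $\nu(\Phi)\le e+\sqrt{2\Var_\nu\Phi}$, whence $\|\Phi\|_2\le e+(1+\sqrt2)\|\Phi\|_2/4$. Therefore
\begin{equation}\label{eq:expY}
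\nu(e^{\pm4Y_\lambda})\le49 .
\end{equation}
Together with~\eqref{eq:Q}--\eqref{eq:birthday}, this shows that, for $\lambda\le\lambda_*$,
\begin{equation}\label{eq:mass}
Q^z_\lambda(1)\le Ce^{-Y_\lambda(z)},\qquad\nu(E_\lambda)\le C .
\end{equation}
In particular, $d\mu/d\pi_{B_*}=\nu(e^{B_*})e^{-B_*}\le C$.

Finally, given a bounded $F$, choose $a\in\R$ such that $H=e^{-Y/2}(F-a)$ has mean zero. We have
$$H(z)-H(z^\gamma)=e^{-Y(z)/2}\big(F(z)-F(z^\gamma)\big)+H(z^\gamma)\big(e^{(Y(z^\gamma)-Y(z))/2}-1\big).$$
The last factor is at most $\Delta$ in absolute value. When~\eqref{eq:H3} is applied to $H$, the second term thus contributes at most $\tau m\Delta^2\|H\|_2^2$, which is absorbed in the left-hand side. By H\"older's inequality and~\eqref{eq:expY},
\begin{equation}\label{eq:wP}
\|F-a\|_{4/3}^2\le\|e^{Y/2}\|_4^2\,\|H\|_2^2\le C\sum_\gamma\E\Big[e^{-Y(z)}\big(F(z)-F(z^\gamma)\big)^2\Big].
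\end{equation}

\emph{Step 3. The effect on $f$ of releasing coordinates.}
Fix $0<\lambda\le\lambda_*$ and set
$$D(s)=\nu(E_s|\nabla f|^2),\qquad M(z)=\E^z\Big[e^{2J_{S_\lambda}}\sup_{s\le\lambda}|f(\zeta_s)-f(z)|\Big].$$
As $s$ increases, the index $\alpha$ enters $S_s$ at a random value of $s$ with density $b_\alpha'(s)\le b_\alpha(s)/s$. At that value, $f(\zeta_s)$ jumps by at most $\osc_\alpha f(\zeta_s)$, a quantity determined by $s$ and the variables of the other indices. Hence
\begin{align*}
M(z)&\le e^{2J}\int_0^\lambda\sum_\alpha b_\alpha(s)\,\E^z\Big[e^{2J_{S_\lambda\setminus\{\alpha\}}}\osc_\alpha f(\zeta_s)\Big]\frac{ds}s\\
&\le e^{2J}\Lambda^2\int_0^\lambda\E^z\Big[e^{2J_{S_\lambda}}\sum_{\alpha\in S_s}|\partial_\alpha f(\zeta_s)|\Big]\frac{ds}s .
\end{align*}
The second line uses~\eqref{eq:osc} and the lower bound on the density of $u_\alpha$. The last sum is at most $|S_s|^{1/2}|\nabla f(\zeta_s)|$, and $J_{S_s}\le J_{S_\lambda}$. By the Cauchy--Schwarz inequality, \eqref{eq:PQ} and~\eqref{eq:birthday}, the last expectation is at most
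$$\E^z\big[|S_s|e^{6J_{S_\lambda}}\big]^{1/2}\;\E^z\big[e^{-2J_{S_s}}|\nabla f(\zeta_s)|^2\big]^{1/2}\le C\sqrt{ms}\;e^{Y_s(z)/2}\,Q^z_s(|\nabla f|^2)^{1/2}.$$
The inequalities of Minkowski and H\"older, with~\eqref{eq:Q} and~\eqref{eq:expY}, now give
\begin{equation}\label{eq:M}
\|M\|_{4/3}\le C\int_0^\lambda\sqrt{\frac{mD(s)}s}\,ds .
\end{equation}

\emph{Step 4. The averaged function is nearly constant.}
Fix $0<\lambda'\le\lambda$, and set
$$F(z)=\E^zf(\zeta_{\lambda'}),\qquad O_\alpha(z)=\E^z\osc_\alpha f(\zeta_{\lambda'}).$$
Let $z$ and $z'$ differ only in coordinate $\gamma$. The measure $P^z_{\lambda'}$ is a product over $\alpha$, whose factor $\alpha$ records whether $\alpha$ is released and, if so, the value $u_\alpha$. By~\eqref{eq:one}, replacing $z$ by $z'$ multiplies this factor by a density lying between $e^{-2J_{\alpha\gamma}}$ and $e^{2J_{\alpha\gamma}}$. The factor thus moves by at most $2J_{\alpha\gamma}$ in total variation.

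We pass from $F(z)$ to $F(z')$ in two stages. First, we replace the factors one at a time, keeping the unreleased coordinates equal to those of $z$. Every intermediate product is at most $e^{2J}P^z_{\lambda'}$, so the replacement of factor $\alpha$ changes the average of $f$ by at most $2e^{2J}J_{\alpha\gamma}O_\alpha(z)$. Second, we change the unreleased value of coordinate $\gamma$, which changes the average by at most $O_\gamma(z')$. Thus
$$|F(z)-F(z')|\le O_\gamma(z')+2e^{2J}\sum_\alpha J_{\alpha\gamma}O_\alpha(z).$$
The symmetric matrix $(J_{\alpha\gamma})$ has operator norm at most $J$. We insert this bound in~\eqref{eq:wP} with $Y=Y_{\lambda'}$, and use exchangeability and $e^{-Y(z)}\le e^{\Delta-Y(z^\gamma)}$ for the first term. This gives, for some $a\in\R$,
$$\|F-a\|^2_{4/3}\le C\sum_\alpha\nu\big(e^{-Y}O_\alpha^2\big)\le C\sum_\alpha\nu\big(E_{\lambda'}(\osc_\alpha f)^2\big).$$
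For the last inequality we used~\eqref{eq:Q} and the bound $O_\alpha(z)^2\le Ce^{Y(z)}Q^z_{\lambda'}((\osc_\alpha f)^2)$, which follows from the Cauchy--Schwarz inequality, \eqref{eq:PQ} and~\eqref{eq:birthday}.

Under the measure $E_{\lambda'}\nu$, the conditional density of $z_\alpha$ is $(\nu_\alpha+\lambda'r_\alpha)/(1+\lambda'G_\alpha)\ge\lambda'/(2\Lambda)$. By~\eqref{eq:osc}, $\nu(E_{\lambda'}(\osc_\alpha f)^2)\le(2\Lambda/\lambda')\,\nu(E_{\lambda'}|\partial_\alpha f|^2)$. Hence
\begin{equation}\label{eq:F}
\|F-a\|_{4/3}^2\le C\,D(\lambda')/\lambda' .
\end{equation}

\emph{Step 5. A functional inequality.}
We have $|f-F|\le M$. Moreover, for $s\le\lambda$, the bounds~\eqref{eq:PQ} and~\eqref{eq:mass} give
$$Q^z_s(|f-a|)\le Ce^{-Y_s(z)}\big(M(z)+|f(z)-a|\big).$$
We integrate in $z$, using H\"older's inequality and~\eqref{eq:expY}. With~\eqref{eq:M} and~\eqref{eq:F}, we conclude that for $0<\lambda'\le\lambda\le\lambda_*$ there is $a\in\R$ such that
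\begin{equation}\label{eq:key}
\|f-a\|_{4/3}+\sup_{s\le\lambda}\nu\big(E_s|f-a|\big)\le C\bigg(\int_0^\lambda\sqrt{\frac{mD(s)}s}\,ds+\sqrt{\frac{D(\lambda')}{\lambda'}}\bigg).
\end{equation}

\emph{Step 6. The orthogonal variables.}
We use the usual two-scale computation (see~\cite{Lel}). For a smooth $f$ on $\T^n$, let $\bar f(z)=\mu(f|z)$. Then $\nabla\bar f=\mu(\nabla_zf|z)-\Cov_\mu(f,\nabla_zV|z)$, and (H1) yields
\begin{equation}\label{eq:two}
\Var_\mu(f|z)\le\rho^{-1}\mu(|\nabla f|^2|z),\qquad|\nabla\bar f|^2\le(1+\kappa^2/\rho^2)\,\mu(|\nabla f|^2|z).
\end{equation}
A bias depending only on $z$ leaves these conditional laws unchanged. From now on, \eqref{eq:key} is applied to $\bar f$, and $D$ refers to $\bar f$.

\emph{Step 7. The bias $B_*$.}
Note that $\theta\lambda_1\le1$. For $s\le\lambda_1$, it follows that $E_s\le eE_{\lambda_1}$. For $j\ge2$ and $s=\lambda_{j-1}^{1-t}\lambda_j^t$ with $t\in[0,1]$, the convexity of $\ln(1+\lambda/q_\alpha)$ in $\ln\lambda$ gives
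$$E_s\le E_{\lambda_{j-1}}^{1-t}E_{\lambda_j}^{t}\,e^{\theta((1-t)\lambda_{j-1}+t\lambda_j-s)}\le e\,(E_{\lambda_{j-1}}+E_{\lambda_j}).$$
Here we used $(1-t)\lambda_{j-1}+t\lambda_j-s\le(\sqrt{\lambda_j}-\sqrt{\lambda_{j-1}})^2=\lambda_1$. To see this, add to the left-hand side the same nonnegative quantity with $t$ replaced by $1-t$, and apply the arithmetic-geometric mean inequality. Consequently $\int_0^1E_{\lambda_*v^2}\,dv\le Ce^{B_*}$. By~\eqref{eq:mass} and~\eqref{eq:two},
$$\mathcal I:=\int_0^1D(\lambda_*v^2)\,dv\le C\,\pi_{B_*}(|\nabla f|^2).$$
In~\eqref{eq:key}, take $\lambda=\lambda_*$ and $\lambda'=\lambda_*v^2$, where $v\in[1/2,1]$ is such that $D(\lambda')\le2\mathcal I$. The integral in~\eqref{eq:key} is at most $2\sqrt{m\lambda_*\mathcal I}$, and the second term is at most $\sqrt{8\mathcal I/\lambda_*}$. Both $m\lambda_*$ and $1/\lambda_*$ are of order $\sqrt m$. The difference $f-\bar f$ is controlled by~\eqref{eq:two} and $\mu\le C\pi_{B_*}$. We arrive at
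\begin{equation}\label{eq:final}
\|f-a\|_{L^{4/3}(\mu)}+\|f-a\|_{L^1(\pi_{B_*})}\le Cm^{1/4}\,\pi_{B_*}(|\nabla f|^2)^{1/2}.
\end{equation}
Since $|\Cov_\mu(\varphi,f)|\le\|\varphi-\mu(\varphi)\|_{L^4(\mu)}\|f-a\|_{L^{4/3}(\mu)}$, formula~\eqref{eq:var} gives the first bound in~\eqref{eq:upper}.

\emph{Step 8. The bias $B_+$.}
This bias does not involve $\theta$, so we may take $\theta=\theta_*$. Then $\pi_{B_+}\propto E_{\lambda_+}\mu$, and $E_s\le e^{\theta_*\lambda_+}E_{\lambda_+}\le\sqrt m\,E_{\lambda_+}$ for $0\le s\le\lambda_+$. The case $s=0$ and~\eqref{eq:mass} show that $\mu\le C\sqrt m\,\pi_{B_+}$. Using~\eqref{eq:two}, and~\eqref{eq:key} with $\lambda'=\lambda=\lambda_+$, we get
$$\|f-a\|^2_{L^{4/3}(\mu)}\le C\Big(\sqrt m+m^{3/2}\lambda_++\frac1{\lambda_+}\Big)\pi_{B_+}(|\nabla f|^2)\le C\frac m{\ln m}\,\pi_{B_+}(|\nabla f|^2).$$
We conclude as in Step 7.
\end{proof}

\section{Discussion and generalizations}\label{sec:disc}

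\subsection{On the assumptions}\label{sec:assum}

Two densities whose log-ratio oscillates by at most $J_{\alpha\gamma}$ are at total variation distance at most $J_{\alpha\gamma}/4$. The Dobrushin matrix of $\nu$ therefore has spectral radius at most $J/4$. Wu~\cite{Wu} proved that when this radius $r$ is less than one, (H3) holds with $\tau=1/(1-r)$. Thus (H2) implies (H3) when $J<4$.

For instance, the upper bounds of Theorem~\ref{th:main} apply when $n=m$ and
$$V(z)=\sum_\alpha v_\alpha(z_\alpha)+\sum_{\alpha<\gamma}w_{\alpha\gamma}(z_\alpha,z_\gamma),\qquad\max_\alpha\sum_{\gamma\ne\alpha}\|w_{\alpha\gamma}\|_\infty\le\frac12 .$$
For the profiles $e^{-A^\alpha}$, the constants are then universal, whatever the smooth one-body terms $v_\alpha$.

Some assumption excluding phase coexistence is necessary. Let $\varphi=m^{-1}\sum_\alpha\varphi_\alpha$, with $\varphi_\alpha$ as in the proof of Proposition~\ref{prop:low}. Taking $f=\varphi$ in~\eqref{eq:var} gives $\cost(B)\ge\frac12\ell^2(\Var_\mu\varphi)^2\,m$ for every bias. If this order parameter has fluctuations of order one, no bias has a cost $o(m)$.

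\subsection{Nonlinear reaction coordinates}

Let $\xi:\T^n\to\T^m$ be smooth, with a Gram matrix $(\nabla\xi_\alpha\cdot\nabla\xi_\gamma)$ whose eigenvalues lie between two positive constants. Let $\nu$ be the law of $\xi$ and $\mathcal F$ the vector of local mean forces~\cite[Section~4.1]{CL}. The coarea formula gives
$$\nabla\bar f=\mu\big((D\xi\,D\xi^T)^{-1}D\xi\,\nabla f\,\big|\,\xi\big)-\Cov_\mu(f,\mathcal F\,|\,\xi).$$
In place of (H1), assume that the conditional measures satisfy a Poincar\'e inequality with constant $\rho$, and that the derivative of $\mathcal F$ along the level sets has operator norm at most $\kappa$. Then~\eqref{eq:two} holds with other constants, and this was the only use of (H1). The lower bounds only need $|\nabla(f\circ\xi)|\le C|\nabla f|\circ\xi$. Theorem~\ref{th:main} therefore holds for $B_*\circ\xi$ and $B_+\circ\xi$, with constants depending also on the bounds on the Gram matrix. The coordinates need not be orthogonal.

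\subsection{Tempering and exchange methods}

The proof of Proposition~\ref{prop:low}(i) uses only the inequality $\ge$ in~\eqref{eq:var}, and the fact that $\pi_B$ is a probability density. It therefore extends to two other families of reversible, ergodic methods.
\begin{itemize}
\item[(i)] In simulated tempering and expanded ensembles, the bias in~\eqref{eq:dyn} depends on a label, which is updated at fixed $x$. Let $\Pi$ be the reversible law, and let the weights $w$ of the estimator satisfy $\Pi(w\,g(x))=\mu(g)$ for all $g$. Test functions of $x$ alone give the required inequality, with $\pi_B$ replaced by the $x$-marginal of $\Pi$.
\item[(ii)] In Hamiltonian replica exchange and bias exchange~\cite{PL,GB}, $k$ replicas follow~\eqref{eq:dyn} with fixed biases and swap their positions, reversibly for the product law. Suppose that averages are read from an unbiased replica. The test function $\sum_{i\le k}f(x^i)$ is invariant under swaps. It gives the required inequality for $k\sigma^2(\varphi)$, with $\pi_B$ replaced by the mean of the $k$ laws.
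\end{itemize}
In both cases, under (H4), the total simulated time per independent sample is at least $c\min(\sqrt m,1/\varepsilon)$, whatever the ladder and the exchange rates.

\subsection{Limitations}

Our results concern overdamped dynamics in continuous time, and the constants grow rapidly with $J$. The cost counts simulated time only. A direct evaluation of $\nabla B_*$ takes $O(m^{5/4})$ operations, against $O(m)$ for an additive bias. The lower bounds concern time averages of the form~\eqref{eq:est} and the variants just described. They say nothing about estimators exploiting further structure, such as reweighting a single coordinate of a system known to be decoupled.

\section{Application to the computation of canonical averages}\label{sec:appl}

Theorem~\ref{th:main} is asymptotic in time, and requires the number $\theta_*$ to within $\sqrt m$. We now remove both restrictions. Suppose that admissible profiles are given, for example by Proposition~\ref{prop:prof}(ii) or (iii), together with bounds on the constants in (H1)--(H3). We use a pilot bias of the parallel type~\cite{PB}:
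$$B_1=\ln(1+\Gamma/m),\qquad\Gamma(z)=\sum_\alpha\frac1{q_\alpha(z_\alpha)},\qquad\omega=e^{-B_1}\in(0,1].$$
Its invariant law $\pi_1$ satisfies $\pi_1(\omega)=(1+\theta_*/m)^{-1}\ge(1+\Lambda)^{-1}$. The procedure is the following.
\begin{itemize}
\item[(a)] Run $k+1$ independent copies of~\eqref{eq:dyn} with bias $B_1$, from the uniform law, for a time $T_0$.
\item[(b)] Continue the first copy for a time $T_1$. Let $\bar\omega$ be the average of $\omega$ over this period, and set $\theta=m(1/\bar\omega-1)\ge0$.
\item[(c)] Accept the endpoint $x$ of each other copy with probability $\omega(x)$. From the first accepted point (any point if there is none), run~\eqref{eq:dyn} with bias $B_*$ for a time $T$, and return~\eqref{eq:est}.
\end{itemize}

\begin{theorem}\label{th:finite}
Assume (H1)--(H3), and let the profiles be admissible. For $\delta\in(0,1)$, there are $k$ and $C_\delta$, depending only on $\delta,\rho,\kappa,J,\tau,\Lambda$, with the following property. For $\eta\in(0,1)$ and
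$$T_0=C_\delta\,m\,(1+\max V-\min V),\qquad T_1=C_\delta\,m,\qquad T=C_\delta\,\frac{\sqrt m}{\eta^2},$$
each observable with $|\varphi|\le1$ satisfies $\mathbb P\big(|\widehat\varphi_T-\mu(\varphi)|>\eta\big)\le\delta$.
\end{theorem}

The heights of the barriers thus enter only through the initial equilibration, and only linearly.

\begin{proof}
We first show that, for smooth $f$,
\begin{equation}\label{eq:pilot}
\Var_{\pi_1}f\le Cm\,\pi_1(|\nabla f|^2),\qquad\Cov_{\pi_1}(\omega,f)^2\le C\,\pi_1(|\nabla f|^2).
\end{equation}
By~\eqref{eq:two}, it suffices to consider functions of $z$, and we may assume that $\nu(f)=0$. Let $\Omega=\sum_\alpha\nu((\osc_\alpha f)^2)$. By~\eqref{eq:osc} and $r_\alpha\ge\Lambda^{-1}$,
$$\Omega\le\Lambda\sum_\alpha\nu\big(|\partial_\alpha f|^2/q_\alpha\big)\le Cm\,\pi_1(|\nabla f|^2).$$
By (H3), $\nu(f^2)\le\tau\Omega$. Since $r_\alpha\le\Lambda$, we also have $\nu(f^2/q_\alpha)\le2\Lambda\,\nu(f^2+(\osc_\alpha f)^2)$. Hence $\pi_1(f^2)\le C\Omega$, which is the first inequality.

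For the second, a direct computation gives $\Cov_{\pi_1}(\omega,f)=-\pi_1(\omega)^2\,\nu(\Gamma f)/m$. As $G_\alpha$ is the conditional mean of $1/q_\alpha$ given $z_{-\alpha}$, we have $|\nu((1/q_\alpha-G_\alpha)f)|\le\Lambda\,\nu(\osc_\alpha f)$. Moreover, $\Var_\nu G\le Cm$ by~\eqref{eq:H3}. Therefore
$$|\nu(\Gamma f)|\le\Lambda\sqrt{m\Omega}+\sqrt{\tau\Omega\Var_\nu G}\le Cm\,\pi_1(|\nabla f|^2)^{1/2},$$
and~\eqref{eq:pilot} is proved.

Choose $k$ such that $(\Lambda/(1+\Lambda))^k\le\delta/4$. The density of the uniform law with respect to $\pi_1$ is at most $(1+\Lambda)e^{\max V-\min V}$, and the pilot dynamics has a spectral gap at least $1/(Cm)$ by~\eqref{eq:pilot}. For $C_\delta$ large, the endpoints in (a) can thus be replaced by independent samples of $\pi_1$, at a cost $\delta/4$ in total variation. We make this replacement.

By~\eqref{eq:KV} and~\eqref{eq:pilot}, $\E(\bar\omega-\pi_1(\omega))^2\le C/T_1$. Since $\pi_1(\omega)$ is bounded below, \eqref{eq:theta} holds with probability at least $1-\delta/4$ for $C_\delta$ large. In (c), a point is accepted with probability at least $1-\delta/4$. Given this event, the first accepted point has law $\mu$ and is independent of $\theta$.

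Fix $\theta$ satisfying~\eqref{eq:theta}, and let $w=d\mu/d\pi_{B_*}\le C$. By~\eqref{eq:final}, every bounded $g$ with $\pi_{B_*}(g)=0$ satisfies $\|g\|_{-1}\le Cm^{1/4}\|g\|_\infty$. We apply~\eqref{eq:KV} to $g=(\varphi-\mu(\varphi))w$ and to $g=w-1$. Starting from $\mu\le C\pi_{B_*}$ changes the bound only by a constant factor, so the time averages of both functions have second moment at most $C\sqrt m/T$. For $C_\delta$ large, with probability at least $1-\delta/4$, their absolute values are at most $\eta/2$ and $1/2$ respectively. On this event, $|\widehat\varphi_T-\mu(\varphi)|\le\eta$.
\end{proof}

\end{document}
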